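\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[A short proof of $L^p$-partial null controllability]
{A short proof of $L^p$-partial null controllability for sublinear fractional differential inclusions with nonlocal condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Kumbhakar, Deeksha and Pandey on $L^p$-partial null controllability of fractional differential inclusions with a nonlocal condition, in a corrected form. The linear system with a source term is assumed partially null controllable. The nonlinear terms are convex valued, upper semicontinuous in a weak sequential sense, and of sublinear growth. The proof applies the Kakutani--Fan--Glicksberg theorem once, on a ball of triples (initial state, source, control) whose trajectories end at zero. It needs no finite-dimensional approximation and no inverse of the controllability operator, and it works for all reflexive state and control spaces. We assume the growth condition used in the original proof. A planar example shows that the theorem is false under the weaker condition printed in the original statement.
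\end{abstract}

\maketitle

\section{Introduction}

Evolution equations of fractional order have memory, and this limits what a control can do. L\"u and Zuazua \cite{LZ} showed that even linear systems cannot be controlled to permanent rest. One can still ask that the state vanish at a prescribed time. We study this question on $I=[0,\nu]$ for the inclusion
\begin{equation}\label{P}
\begin{cases}
{}^{C}D^{\alpha}_{t}q(t)\in \mathbb{A}q(t)+F(t,q(t))+\mathbb{B}u(t),\quad t\in I,\\
q(0)\in x_0+g(q).
\end{cases}
\end{equation}
Throughout, $X$ and $U$ are real reflexive Banach spaces, $\mathbb{A}$ generates a bounded $C_0$-semigroup $\{T(t)\}_{t\ge0}$ on $X$, and $\mathbb{B}:U\to X$ is bounded and linear. The maps $F:I\times X\multimap X$ and $g:C(I,X)\multimap X$ are multivalued, and the Caputo derivative has order $\alpha\in(0,1)$. We fix exponents $p,r\in(1/\alpha,\infty)$. Controls lie in $L^p(I,U)$, and the selections of $F$ along $q$ form the set
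\[
S_F(q)=\{f\in L^r(I,X): f(t)\in F(t,q(t))\text{ for a.a. }t\in I\}.
\]

Let $\xi_\alpha$ be the M-Wright function. It is a bounded probability density on $(0,\infty)$ with moments $\int_0^\infty\tau^k\xi_\alpha(\tau)\,d\tau=k!/\Gamma(1+k\alpha)$; see \cite{MMP}. Put
\begin{equation}\label{ST}
\mathcal{S}_\alpha(t)=\int_0^\infty\xi_\alpha(\tau)T(t^\alpha\tau)\,d\tau,\qquad
\mathcal{T}_\alpha(t)=\alpha\int_0^\infty\tau\xi_\alpha(\tau)T(t^\alpha\tau)\,d\tau .
\end{equation}
The trajectory of the linear system with initial state $x$, source $f$ and control $u$ is
\begin{equation}\label{Q}
Q(x,f,u)(t)=\mathcal{S}_\alpha(t)x+\int_0^t(t-s)^{\alpha-1}\mathcal{T}_\alpha(t-s)\bigl(f(s)+\mathbb{B}u(s)\bigr)\,ds .
\end{equation}

\begin{definition}
A function $q\in C(I,X)$ is a \emph{mild solution} of \eqref{P} for the control $u$ if $q=Q(x,f,u)$ for some $x\in x_0+g(q)$ and $f\in S_F(q)$.
\end{definition}

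\begin{definition}
Problem \eqref{P} is \emph{partially null controllable} on $I$ if every $x_0\in X$ admits a control $u\in L^p(I,U)$ and a corresponding mild solution with $q(\nu)=0$.
\end{definition}

Kumbhakar, Deeksha and Pandey \cite[Theorem 4.7]{KDP} state that \eqref{P} inherits this property from the linear system with a source term. They take $U$ uniformly convex and $X$ reflexive with a monotone Schauder basis. The first-order problem is treated in \cite{KP}. Following Malaguti, Perrotta and Taddei \cite{MPT}, the argument in \cite{KDP} uses the control of minimal norm. This control is norm continuous but in general nonlinear in the data, so it need not respect weak limits. The problem is therefore projected onto finite-dimensional subspaces, each projected problem is solved by a fixed point theorem, and a limit is taken.

We avoid these steps by never singling out a control. Compared with \cite{KDP}:
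\begin{itemize}
\item[(1)] There is one fixed point problem, and its solutions solve \eqref{P} directly. Projections, minimal norm controls, semicompact sequences and the final passage to the limit are not needed.
\item[(2)] The spaces $X$ and $U$ need only be reflexive.
\item[(3)] The statement is corrected, because as printed it is false. The main correction is to assume the growth condition that the proof in \cite{KDP} uses. Remark \ref{compare} lists all the changes and explains why each is needed.
\end{itemize}

The ingredients are known, and our contribution is their combination. Set-valued fixed point theorems entered controllability theory with Tarnove \cite{Ta} and Dauer \cite{Da}. Admitting all null controls that obey a norm bound is a standard device for semilinear heat equations; see Fern\'andez-Cara and Zuazua \cite{FZ}. Expressing null controllability as surjectivity onto the pairs (initial state, source) is familiar from the method of Fursikov and Imanuvilov \cite{FI}. The use of the weak topology in place of a compact semigroup, including the selection argument of Lemma \ref{sel}, follows Benedetti, Malaguti and Taddei \cite{BMT}. It was applied to exact controllability in \cite{BOT,BP} and, for fractional order, in \cite{ZVM}. The source term already serves as a fixed point variable in \cite{KDP}.

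Section 2 contains the preliminaries and hypotheses, Section 3 the fixed point argument, and Section 4 the main result, Theorem \ref{main}. Section 5 gives an application, and Section 6 is an appendix with the counterexample. The proof of Theorem \ref{main} does not depend on these last two sections.

\section{Preliminaries}

We write $\norm{\cdot}_s$ for the $L^s$ norm on $I$ and $\norm{\cdot}_\infty$ for the norm of $C(I,X)$. For a set $S\subset X$ we put $\norm{S}=\sup_{x\in S}\norm{x}$. We work in the space
\[
E=X\times L^r(I,X)\times L^p(I,U),\qquad \norm{(x,f,u)}=\norm{x}+\norm{f}_r+\norm{u}_p .
\]
It is reflexive, since $X$ and $U$ are reflexive and $1<p,r<\infty$ \cite[Section IV.1]{DU}.

\subsection{The linear fractional system}
Let $M=\sup_{t\ge0}\norm{T(t)}$.

\begin{lemma}\label{lin}
Formula \eqref{Q} defines a bounded linear operator $Q:E\to C(I,X)$.
\end{lemma}

\begin{proof}
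By \eqref{ST}, $\norm{\mathcal{S}_\alpha(t)}\le M$ and $\norm{\mathcal{T}_\alpha(t)}\le M/\Gamma(\alpha)$. Both families are strongly continuous, by dominated convergence. Let $m=\min\{p,r\}$, and extend $h=f+\mathbb{B}u\in L^m(I,X)$ by zero outside $I$. The integral in \eqref{Q} equals $\int_0^\nu s^{\alpha-1}\mathcal{T}_\alpha(s)h(t-s)\,ds$. Since $m>1/\alpha$, the function $s^{\alpha-1}$ lies in $L^{m/(m-1)}(I)$. By H\"older's inequality the integral is bounded by a constant times $\norm{h}_m$, and it is continuous in $t$ because translation is continuous in $L^m(\mathbb{R},X)$.
\end{proof}

\subsection{Multivalued maps}

\begin{theorem}[Kakutani--Fan--Glicksberg \cite{Fan,Gl}]\label{KFG}
Let $K$ be a nonempty compact convex subset of a Hausdorff locally convex space. If $\Phi:K\multimap K$ has nonempty convex values and a closed graph, then $z\in\Phi(z)$ for some $z\in K$.
\end{theorem}

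We apply this to a bounded closed convex set $K\subset E$ with the weak topology. It then suffices to check closedness of the graph along sequences. Indeed, a weakly sequentially closed subset of $K\times K$ is weakly sequentially compact, hence weakly compact by the Eberlein--\v{S}mulian theorem.

\subsection{Hypotheses}
\begin{itemize}
\item[\textbf{(T)}] $\mathbb{A}$ generates a bounded $C_0$-semigroup on $X$.
\item[\textbf{(U)}] For all $x\in X$ and $f\in L^r(I,X)$ there is $u\in L^p(I,U)$ with $Q(x,f,u)(\nu)=0$.
\item[\textbf{(F1)}] $F$ has nonempty closed convex values.
\item[\textbf{(F2)}] For each $N\in\mathbb{N}$ there is $\eta_N\in L^r(I,\mathbb{R}^+)$ such that $\norm{F(t,x)}\le\eta_N(t)$ for a.a. $t$ and all $\norm{x}\le N$.
\item[\textbf{(F3)}] For each $x\in X$, $F(\cdot,x)$ has a strongly measurable selection.
\item[\textbf{(F4)}] For a.a. $t$, the set $\{x:F(t,x)\cap V\neq\emptyset\}$ is weakly sequentially closed whenever $V\subset X$ is weakly closed.
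\item[\textbf{(F5)}] $\liminf_{N\to\infty}\norm{\eta_N}_r/N=0$.
\item[\textbf{(g1)}] $g$ has nonempty convex values, is bounded on bounded sets, and satisfies $\norm{g(q)}/\norm{q}_\infty\to0$ as $\norm{q}_\infty\to\infty$.
\item[\textbf{(g2)}] If $q_n\rightharpoonup q$ in $C(I,X)$, $w_n\rightharpoonup w$ in $X$ and $w_n\in g(q_n)$, then $w\in g(q)$.
\end{itemize}
Put $g_N=\sup\{\norm{g(q)}:\norm{q}_\infty\le N\}$. By (g1), for each $\varepsilon>0$ there is $c_\varepsilon$ with $g_N\le c_\varepsilon+\varepsilon N$ for all $N$. Hence
\begin{equation}\label{gN}
g_N/N\to0\quad\text{as }N\to\infty.
\end{equation}

\begin{remark}\label{compare}
Our $r$ is the exponent $1/\alpha_1$ of \cite{KDP}. Apart from the weaker assumptions on $X$ and $U$, our formulation differs from the printed one in three respects.

(a) \emph{Growth.} In place of (F5), the list of hypotheses in \cite{KDP} has
\begin{equation}\label{printed}
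\liminf_{N\to\infty}\frac1N\int_0^\nu(\nu-s)^{\alpha-1}\eta_N(s)\,ds=0 .
\end{equation}
Step (i) of the proof there treats (F5) as a consequence of \eqref{printed} and then uses (F5). The two conditions are equivalent for bounds of the form $\eta_N(t)=a(t)\psi(N)$. In general \eqref{printed} is weaker, and under it the theorem fails (Proposition \ref{counter}).

(b) \emph{Integrability.} In \cite{KDP}, $\eta_N$ lies in $L^r$, but the selections and the sources in (U) are taken in $L^2$. If $r\ge2$, that version of (U) implies ours, and the selection sets coincide by (F2). If $r<2$, the printed version fails for $F(t,x)=\{f(t)\}$ with $f\in L^r\setminus L^2$, which has no $L^2$ selection. Once $L^r$ selections are allowed, our (U) is necessary: it is exactly the conclusion of the theorem for $g\equiv\{0\}$ and $F(t,x)=\{f(t)\}$, $f\in L^r(I,X)$.

(c) \emph{Initial value.} Definition 1.2 of \cite{KDP} also asks that $q(0)=x_0$, which is impossible if, say, $g\equiv\{w\}$ with $w\ne0$. Like the proof in \cite{KDP}, we use the condition $q(0)\in x_0+g(q)$ from \eqref{P}.
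\end{remark}

\subsection{The measurable selection map}

\begin{lemma}\label{sel}
Assume \textup{(F1)--(F4)}.
\begin{itemize}
\item[(i)] Let $q_n,q:I\to X$ satisfy $q_n(t)\rightharpoonup q(t)$ for every $t$. If $f_n\in S_F(q_n)$ and $f_n\rightharpoonup f$ in $L^r(I,X)$, then $f\in S_F(q)$.
\item[(ii)] If $q\in C(I,X)$ and $\norm{q}_\infty\le N$, there is $f\in S_F(q)$ with $\norm{f(t)}\le\eta_N(t)$ a.e.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By Mazur's lemma, choose $h_n\in\operatorname{conv}\{f_k:k\ge n\}$ with $\norm{h_n-f}_r\le2^{-n}$. For almost every $t$ we have $h_n(t)\to f(t)$, the property in (F4), and $f_k(t)\in F(t,q_k(t))$ for all $k$. Suppose that $f(t)\notin F(t,q(t))$ for such a $t$. By (F1) there are $x^*\in X^*$ and $c\in\mathbb{R}$ with $x^*<c$ on $F(t,q(t))$ and $x^*(f(t))>c$. Then $x^*(h_n(t))>c$ for large $n$, so $x^*(f_k(t))>c$ for infinitely many $k$. For these $k$ the set $F(t,q_k(t))$ meets the half-space $\{x^*\ge c\}$. By (F4) so does $F(t,q(t))$, a contradiction.

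(ii) Take step functions $q_n$ with values in $q(I)$ that converge uniformly to $q$. Piecing together finitely many selections from (F3) gives $f_n\in S_F(q_n)$ with $\norm{f_n(t)}\le\eta_N(t)$ a.e. This inequality defines a bounded closed convex subset of $L^r(I,X)$, so a subsequence converges weakly to some $f$ in that subset. By (i), $f\in S_F(q)$.
\end{proof}

\section{Existence result}

The next theorem produces a mild solution whose data lie in a prescribed convex set. Given $x_0\in X$ and $N\in\mathbb{N}$, let
\[
D_N=\{(x,f)\in X\times L^r(I,X):\norm{x}\le\norm{x_0}+g_N,\ \norm{f(t)}\le\eta_N(t)\text{ a.e.}\}.
\]

\begin{theorem}\label{exist}
Assume \textup{(T), (F1)--(F4), (g1)} and \textup{(g2)}. Let $N\in\mathbb{N}$, and let $K\subset E$ be a bounded closed convex set such that
\begin{itemize}
\item[(a)] $\norm{Qz}_\infty\le N$ for all $z\in K$;
\item[(b)] for each $(x,f)\in D_N$ there is $u$ with $(x,f,u)\in K$.
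\end{itemize}
Then there is $z=(x,f,u)\in K$ such that $Qz$ is a mild solution of \eqref{P} for the control $u$.
\end{theorem}

\begin{proof}
By (b), $K$ is nonempty. Define $\Phi:K\multimap K$ by
\[
\Phi(z)=\{(x,f,u)\in K:\ x\in x_0+g(Qz),\ f\in S_F(Qz)\}.
\]
The set $\Phi(z)$ is convex, because $K$, $g(Qz)$ and $S_F(Qz)$ are. It is also nonempty: by (a), (g1) and Lemma \ref{sel}(ii), some $(x,f)\in D_N$ satisfies the two inclusions, and (b) supplies $u$.

Suppose that $z_n\rightharpoonup z$ and $(x_n,f_n,u_n)\rightharpoonup(x,f,u)$ in $K$, with $(x_n,f_n,u_n)\in\Phi(z_n)$. By Lemma \ref{lin}, $Qz_n\rightharpoonup Qz$ in $C(I,X)$, and hence $(Qz_n)(t)\rightharpoonup(Qz)(t)$ for every $t$. Now (g2) gives $x\in x_0+g(Qz)$, and Lemma \ref{sel}(i) gives $f\in S_F(Qz)$. So the graph of $\Phi$ is weakly closed.

By Theorem \ref{KFG} there is $z\in\Phi(z)$. This says precisely that $Qz$ is a mild solution.
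\end{proof}

\section{Partial null controllability}

\subsection{Construction of the controls}
Consider the triples whose trajectories end at zero,
\[
Y=\{z\in E:(Qz)(\nu)=0\}.
\]

\begin{lemma}\label{open}
Assume \textup{(T)} and \textup{(U)}. There is $C>0$ such that every $(x,f)\in X\times L^r(I,X)$ extends to a triple $(x,f,u)\in Y$ of norm at most $C(\norm{x}+\norm{f}_r)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lin}, $Y$ is a closed subspace of $E$. By (U), the bounded linear map $(x,f,u)\mapsto(x,f)$ sends $Y$ onto $X\times L^r(I,X)$. Apply the open mapping theorem.
\end{proof}

\subsection{Idea of the proof}
The graph of the minimal norm control need not be convex. A ball in $Y$, however, is convex and weakly compact, and each of its points already satisfies the terminal condition. We take such a ball as the set $K$.

This also avoids two gaps in the argument of \cite{KDP}. There the nonlocal values $w_n$ are fixed before the approximate solutions $q_n$ are built, and are afterwards assumed to lie in $g(q_n)$. Here the initial state is one of the unknowns. Moreover, the estimates there use the norm of the inverse, modulo the kernel, of the controllability operator
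\[
\mathcal{W}:L^p(I,U)\to X,\qquad \mathcal{W}u=Q(0,0,u)(\nu).
\]
That norm is finite only if $\mathcal{W}$ has closed range, which (U) does not imply (see Section 5). Lemma \ref{open} needs no such property.

\subsection{Main result}

\begin{theorem}\label{main}
Let $X$ and $U$ be reflexive, $0<\alpha<1$ and $1/\alpha<p,r<\infty$. Under \textup{(T), (U), (F1)--(F5), (g1)} and \textup{(g2)}, problem \eqref{P} is partially null controllable on $I$ with controls in $L^p(I,U)$.
\end{theorem}

\begin{proof}
Fix $x_0\in X$ and put $R_N=C(\norm{x_0}+g_N+\norm{\eta_N}_r)$, with $C$ from Lemma \ref{open}. By \eqref{gN} and (F5) there is $N$ with $\norm{Q}R_N\le N$. The ball
\[
K=\{z\in Y:\norm{z}\le R_N\}
\]
satisfies condition (a) of Theorem \ref{exist} by the choice of $N$, and condition (b) by Lemma \ref{open}. Hence $q=Qz$ is a mild solution for some $z\in K$. Since $z\in Y$, we have $q(\nu)=0$.
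\end{proof}

Other choices of $K$ give corrected forms of the existence theorem and the exact controllability corollary of \cite{KDP}. For these it is enough to make \eqref{printed} uniform in the endpoint. Put
\[
\sigma_N=\sup_{t\in I}\int_0^t(t-s)^{\alpha-1}\eta_N(s)\,ds .
\]
By H\"older's inequality, (F5) implies $\liminf_{N}\sigma_N/N=0$.

\begin{corollary}
Assume \textup{(T), (F1)--(F4), (g1), (g2)} and $\liminf_N\sigma_N/N=0$. Let $x_0\in X$.
\begin{itemize}
\item[(i)] Problem \eqref{P} has a mild solution for every $u\in L^p(I,U)$.
\item[(ii)] If $\mathcal{W}$ is onto, then for every $x_1\in X$ there are a control and a mild solution with $q(\nu)=x_1$.
\end{itemize}
\end{corollary}

\begin{proof}
For $(x,f)\in D_N$ we have
\[
\norm{Q(x,f,0)}_\infty\le\rho_N:=M(\norm{x_0}+g_N)+M\sigma_N/\Gamma(\alpha),
\]
and $\liminf_N\rho_N/N=0$. For (i), choose $N$ with $\rho_N+\norm{Q}\norm{u}_p\le N$ and apply Theorem \ref{exist} to $K=D_N\times\{u\}$.

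For (ii), the open mapping theorem gives $C'$ such that each $y\in X$ equals $\mathcal{W}u$ for some $u$ with $\norm{u}_p\le C'\norm{y}$. Choose $N$ with $\rho_N+C'\norm{Q}(\norm{x_1}+\rho_N)\le N$ and apply Theorem \ref{exist} to
\[
K=\{(x,f,u):(x,f)\in D_N,\ \norm{u}_p\le C'(\norm{x_1}+\rho_N),\ Q(x,f,u)(\nu)=x_1\}.\qedhere
\]
\end{proof}

\section{Application}

Let $X=U=L^2(0,\pi)$ and $r=p>1/\alpha$, and let $\mathbb{A}$ be the Dirichlet Laplacian. Fix $b,c,\Theta\in X$ and $t_0\in I$. Consider the fractional heat equation with a relay term,
\begin{equation}\label{heat}
\begin{cases}
{}^{C}D^\alpha_tq(t)\in\mathbb{A}q(t)+\operatorname{Sgn}(\langle q(t),\Theta\rangle)\,b+u(t),\\
q(0)=x_0+\sin(\langle q(t_0),\Theta\rangle)\,c .
\end{cases}
\end{equation}
Here $\operatorname{Sgn}(0)=[-1,1]$ and $\operatorname{Sgn}(\theta)=\{\theta/|\theta|\}$ for $\theta\neq0$. Hypotheses (T), (F1)--(F3), (F5), (g1) and (g2) are immediate, with $\eta_N=\norm{b}$. If $x_n\rightharpoonup x$, then $F(t,x_n)\subset F(t,x)$ for large $n$, which gives (F4).

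To check (U) we use a time-independent control, as in \cite[Theorem 4.4]{CEM}. Let $\{e_k\}_{k\ge1}$ be an orthonormal basis with $\mathbb{A}e_k=-k^2e_k$. Regarding $e_k$ also as a constant control, we obtain from \eqref{ST} and Fubini's theorem
\[
\mathcal{S}_\alpha(\nu)e_k=s_ke_k,\qquad \mathcal{W}e_k=\frac{1-s_k}{k^2}\,e_k,\qquad
s_k=\int_0^\infty\xi_\alpha(\tau)e^{-k^2\nu^\alpha\tau}\,d\tau .
\]
Since $0<s_k\le s_1<1$ and $k^2s_k\le\nu^{-\alpha}\sup\xi_\alpha$, the series
\[
v=-\sum_{k\ge1}\frac{k^2s_k}{1-s_k}\langle x,e_k\rangle e_k
\]
converges in $X$, and $Q(x,f,v-f)(\nu)=0$. Thus (U) holds, and \eqref{heat} is partially null controllable by Theorem \ref{main}.

In this example the range of $\mathcal{W}$ is not closed. It contains every $e_k$, so if it were closed, $\mathcal{W}$ would be onto and there would be a bounded sequence $u_k$ with $\mathcal{W}u_k=e_k$. But H\"older's inequality and dominated convergence would then give
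\[
1=\langle\mathcal{W}u_k,e_k\rangle\le\norm{s^{\alpha-1}\mathcal{T}_\alpha(s)e_k}_{p/(p-1)}\norm{u_k}_p\to0 .
\]

\section{Appendix}

We show that \eqref{printed} cannot replace (F5). Take the Euclidean plane $X=\mathbb{R}^2$, and let $U=\mathbb{R}$, $\nu=1$, $\alpha=3/4$ and $p=r=2$. With the convention $1/0=\infty$, define
\begin{gather*}
\mathbb{A}(y,v)=(v,-v),\qquad \mathbb{B}u=(0,u),\qquad g(q)=\{(\norm{q}_8^{1/2},0)\},\\
F(t,(y,v))=\{(\varphi(t,y),0)\},\qquad \varphi(t,y)=\min\{(2y)^{18},1/t\}.
\end{gather*}

\begin{proposition}\label{counter}
These data satisfy \textup{(T), (U), (F1)--(F4), (g1), (g2)} and \eqref{printed}, and $\mathcal{W}$ is onto. Nevertheless, for $x_0=(3,0)$ problem \eqref{P} has no mild solution for any control.
\end{proposition}

\begin{proof}
\emph{Step (i): the hypotheses hold.} The semigroup $T(t)(y,v)=(y+(1-e^{-t})v,e^{-t}v)$ is bounded. The moments of $\xi_\alpha$ give
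\begin{equation}\label{series}
\mathcal{S}_\alpha(t)=\sum_{k\ge0}\frac{t^{k\alpha}\mathbb{A}^k}{\Gamma(k\alpha+1)},\qquad
\mathcal{T}_\alpha(t)=\sum_{k\ge0}\frac{t^{k\alpha}\mathbb{A}^k}{\Gamma(k\alpha+\alpha)} .
\end{equation}
A vector orthogonal to the range of $\mathcal{W}$ is orthogonal to $\mathcal{T}_\alpha(t)(0,1)$ for all $t\in I$. It is therefore orthogonal to $(0,1)$ and to $\mathbb{A}(0,1)=(1,-1)$, so it is zero. Hence $\mathcal{W}$ is onto and (U) holds.

The function $\varphi$ is continuous, which gives (F1), (F3) and (F4). The bounded functions $\eta_N(t)=\min\{(2N)^{18},1/t\}$ satisfy (F2). They also satisfy \eqref{printed}, since
\[
\int_0^1(1-s)^{-1/4}\eta_N(s)\,ds=O(\log N).
\]
Hypothesis (g1) follows from $\norm{g(q)}\le\norm{q}_\infty^{1/2}$. A weakly convergent sequence in $C(I,\mathbb{R}^2)$ is bounded and converges pointwise, so it converges in $L^8$. This gives (g2).

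\emph{Step (ii): there is no solution.} Let $Jh(t)=\Gamma(\alpha)^{-1}\int_0^t(t-s)^{\alpha-1}h(s)\,ds$. By \eqref{series}, a trajectory $q=Q(x,f,u)$ equals $\sum_{k\ge0}(J\mathbb{A})^k\bigl(x+J(f+\mathbb{B}u)\bigr)$, and so $q=x+J(\mathbb{A}q+f+\mathbb{B}u)$. If $q=(y,v)$ is a mild solution, the first component of this identity reads
\[
y=a+Jv+J\bigl[\varphi(\cdot,y(\cdot))\bigr],\qquad a=3+\norm{q}_8^{1/2}.
\]
Note that $a\ge3$ and $\norm{v}_2\le\norm{q}_8\le a^2$. Put $\delta=a^{-18}$. Since $\Gamma(3/4)>1$, the Cauchy--Schwarz inequality gives
\[
|Jv(t)|\le\sqrt2\,t^{1/4}a^2\le\sqrt2\,a^{-5/2}\le a/2\qquad(0\le t\le\delta).
\]
As $\varphi\ge0$, it follows that $y\ge a/2$ on $[0,\delta]$, and hence $\varphi(t,y(t))\ge1/\delta$ there. Using the equation again, together with $\Gamma(7/4)<1$, we get $y(t)\ge t^{3/4}/\delta$ on $[0,\delta]$. Therefore
\[
a^{16}\ge\norm{q}_8^8\ge\delta^{-8}\int_0^\delta t^6\,dt=\frac{a^{18}}{7}.
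\]
Thus $a^2\le7$, which contradicts $a\ge3$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BMT} I. Benedetti, L. Malaguti and V. Taddei, Nonlocal semilinear evolution equations without strong compactness: theory and applications, \emph{Bound. Value Probl.} \textbf{2013} (2013), Paper No. 60.

\bibitem{BOT} I. Benedetti, V. Obukhovskii and V. Taddei, Controllability for systems governed by semilinear evolution inclusions without compactness, \emph{NoDEA Nonlinear Differential Equations Appl.} \textbf{21} (2014), 795--812.

\bibitem{BP} I. Benedetti and A. Palazzoni, Exact controllability for nonlocal semilinear differential inclusions, \emph{Bruno Pini Math. Anal. Semin.} (2024).

\bibitem{CEM} S.-E. Chorfi, F. Et-tahri and L. Maniar, Lack of terminal null controllability for abstract time-fractional evolution equations, arXiv:2612.17757 (2026).

\bibitem{Da} J. P. Dauer, A controllability technique for nonlinear systems, \emph{J. Math. Anal. Appl.} \textbf{37} (1972), 442--451.

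\bibitem{DU} J. Diestel and J. J. Uhl, Jr., \emph{Vector Measures}, Amer. Math. Soc., Providence, 1977.

\bibitem{Fan} K. Fan, Fixed-point and minimax theorems in locally convex topological linear spaces, \emph{Proc. Nat. Acad. Sci. U.S.A.} \textbf{38} (1952), 121--126.

\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} \textbf{17} (2000), 583--616.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{Gl} I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, \emph{Proc. Amer. Math. Soc.} \textbf{3} (1952), 170--174.

\bibitem{KDP} B. Kumbhakar, Deeksha and D. N. Pandey, $L^p$-Partially null controllability of abstract fractional differential inclusion with nonlocal condition, arXiv:2505.03476 (2025).

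\bibitem{KP} B. Kumbhakar and D. N. Pandey, $L^p$-null controllability of an abstract differential inclusion with a nonlocal condition, \emph{Math. Control Relat. Fields} (2025).

\bibitem{LZ} Q. L\"u and E. Zuazua, On the lack of controllability of fractional in time ODE and PDE, \emph{Math. Control Signals Systems} \textbf{28} (2016).

\bibitem{MMP} F. Mainardi, A. Mura and G. Pagnini, The M-Wright function in time-fractional diffusion processes: a tutorial survey, \emph{Int. J. Differ. Equ.} \textbf{2010} (2010), Article 104505.

\bibitem{MPT} L. Malaguti, S. Perrotta and V. Taddei, $L^p$-exact controllability of partial differential equations with nonlocal terms, \emph{Evol. Equ. Control Theory} \textbf{11} (2022), 1533--1564.

\bibitem{Ta} I. Tarnove, A controllability problem for nonlinear systems, in \emph{Mathematical Theory of Control} (A. V. Balakrishnan and L. W. Neustadt, eds.), Academic Press, New York, 1967, 170--179.

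\bibitem{ZVM} Y. Zhou, V. Vijayakumar and R. Murugesu, Controllability for fractional evolution inclusions without compactness, \emph{Evol. Equ. Control Theory} \textbf{4} (2015), no. 4.

\end{thebibliography}
\end{document}
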